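# The Memory Span of Continual Learning via Feature Learning: Neuron Sharing Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2025) showed that a two-layer ReLU$^q$ convolutional neural network (CNN) retains the first of two tasks when their signal vectors meet at an acute or slightly obtuse angle. We ask how many tasks this network remembers in a long stream where every angle is benign in that sense. We show that gradient flow, run to convergence on each task, follows an explicit rule that assigns tasks to neurons. On $K$ random tasks the rule becomes a new reinforced urn. Only $\log_2K+O_P(1)$ neurons per class are used, and one of them learns a constant fraction of all tasks. Consequently the network remembers its last $\Theta(d\cdot\mathrm{SNR}^2)$ tasks, independently of its width and of $q$, and is at chance on older ones. This is the order achieved by a single neuron. In contrast, if the tasks cycle through $R$ families separated by barely obtuse angles, memory is longer by a factor $\Theta(R^{1-1/q})$. Over a long stream, acute angles are therefore the harmful ones.

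## 1. Introduction

Continual learning (CL) trains one model on a sequence of tasks, and its main obstacle is forgetting. Wan et al. (2025) related forgetting in a two-layer CNN to the angle between the signals of two tasks. Forgetting is harmful at large obtuse angles and benign on both sides of $90^\circ$.

Their proofs treat the two sides differently. At an acute angle, the second task is learned by the neurons that learned the first. At an obtuse angle, it is learned by neurons that have not yet been used. With two nearly orthogonal tasks, this difference does not show in the test error. A long random stream, however, has about half of its angles on each side of $90^\circ$. This suggests a question:

*How does the network divide a long stream of tasks among its neurons, and how many tasks does it remember as a result?*

One might expect a wide network to give unrelated tasks their own neurons. We prove that it does not, and we determine the cost. Earlier work is discussed in Appendix A.

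### 1.1. Problem Setup

**Definition 1.1.** Let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be unit vectors, and let $\Pi_k$ be the orthogonal projection onto $\mathrm{span}(\mu_1,\dots,\mu_k)$. A data point of task $T_k$ has a uniform label $y\in\{\pm1\}$ and two patches. One is the signal $y\mu_k$. The other is independent noise $\xi\sim N(0,\sigma_p^2(I-\Pi_k))$. Each task has $n$ training points. We write
$$\mathrm{SNR}=(\sigma_p\sqrt d)^{-1},\qquad s=\sigma_p^{-2}=d\cdot\mathrm{SNR}^2 .$$

Definition 1.1 of Wan et al. projects the noise of $T_k$ off a $d\times k$ matrix of signals, which we take to be the signals seen so far. Their two-task proofs also make the noise orthogonal to the future signal. In a stream, that convention would make present data depend on tasks not yet drawn. It would also remove the interference measured here, which comes from later features responding to the background of earlier tasks.

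**Definition 1.2.** In the *random stream*, the $\mu_k$ are independent and uniform on the sphere. In the *$R$-family stream*, for $k\neq l$,
$$\langle\mu_k,\mu_l\rangle=\begin{cases}\gamma,&k\equiv l \pmod R,\\-\gamma,&\text{otherwise,}\end{cases}$$
where $0<\gamma\le d^{-q-3}$. The model is rotation invariant, so we give this configuration a uniformly random orientation.

For $R=1$ all angles are acute. We measure forgetting by $\mathrm{Err}(t)$, the test error of the final network averaged over the last $t$ tasks.

### 1.2. Main Contributions

**Theorem 1.3** (Informal). *Train each task to convergence, without replay. Then $\mathrm{Err}(t)\to0$ if $t\ll t^*$, and $\mathrm{Err}(t)\to1/2$ if $t\gg t^*$, where the memory span $t^*$ is as follows.*

| Stream | Neurons used per class | Largest share of tasks | Memory span $t^*$ |
|---|---|---|---|
| All angles acute ($R=1$) | $1$ | $1$ | $s$ |
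| $R$ families ($R\le K$) | $R$ | $\Theta(1/R)$ | $sR^{1-1/q}$ |
| Random | $\log_2K+O_P(1)$ | at least an absolute constant | $s$ |

Three points follow.

- **Width does not lengthen memory on a random stream.** A network with one active neuron per class is here a linear classifier. The wide CNN has a memory span of the same order.
- **The two benign regimes separate.** Changing the signs of arbitrarily small cosines changes the memory span by a power of $d$, and obtuse angles are the helpful ones.
- **Counting used neurons overstates capacity.** Recruitment never stops, but a single neuron keeps a constant share of the tasks.

## 2. Preliminaries

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $g$ for a standard Gaussian vector. The norm $\|\cdot\|$ is Euclidean or spectral. The exponent $q>2$ is fixed, and $c,C$ depend only on $q$ unless stated otherwise. Put $L=\log(dm)$ and $\nu=q-2$, and define
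$$h(z)=\mathrm{sign}(z)|z|^q,\qquad M(a)=\sum_ih(a_i),\qquad \psi_\tau(z)=z\big(1-\tau\,\mathrm{sign}(z)|z|^\nu\big)^{-1/\nu}.$$
The map $\psi_\tau$ acts on vectors coordinatewise and solves $\nu\,\partial_\tau\psi=|\psi|^{q-1}$.

**Neural Network Model.** With $\sigma(z)=\max(0,z)^q$, the network is $f=F_{+1}-F_{-1}$, where
$$F_j(x)=\frac1m\sum_{r=1}^m\big[\sigma(\langle w_{j,r},x^{(1)}\rangle)+\sigma(\langle w_{j,r},x^{(2)}\rangle)\big].$$

**Training Algorithm.** The initial weights are independent $N(0,\sigma_0^2I)$. On each task we run gradient flow on the empirical logistic loss until that loss is at most $\epsilon$. We let $\epsilon\to0$ first and then $d\to\infty$. Limits of random quantities are in probability, in this order.

**The Allocation Recursion.** The following process will describe the trained weights.

**Definition 2.1.** Start with a matrix $V_0$ that has no columns. Given $V_{k-1}=[v_1,\dots,v_N]$, put $a=V_{k-1}^\top\mu_k$.

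1. *Reuse.* If $\max_ia_i>0$, let $b=\psi_\tau(a)$, where $\tau>0$ solves $M(b)=1$. The *owner* of $T_k$ is $\arg\max_i a_i$.
2. *Recruit.* If all $a_i<0$, append a zero column to $V_{k-1}$ and a zero entry to $a$, and let $b=e_{N+1}$. The owner is $N+1$.

In both cases $V_k=V_{k-1}+\mu_k(b-a)^\top$. We write $N_k$ for the number of columns of $V_k$.

The recursion is *regular* if $M(a)<1$ and $\max_ia_i\ne0$ at every step. It is then well defined, since in a reuse step $M(\psi_\tau(a))$ increases strictly to infinity.

For $K=2$ and an obtuse angle $\theta$, the recursion gives $M(V_2^\top\mu_1)=\sin^{2q}\theta-|\cos\theta|^q$. These are the two competing terms in Section 4.1 of Wan et al.

## 3. Main Results

**Condition 3.1.** We have $K\to\infty$ as $d\to\infty$. For a sufficiently large constant $C_q$, and with $R=1$ for the random stream:

1. $K\le d/L^{C_q}$ and $R\le d^{1/4}$.
2. $m\ge(RL)^{C_q}$ and $L^{C_q}\le n\le d^{1/4}$.
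3. $n\cdot\mathrm{SNR}^q\ge L^{C_q}$ and $\sigma_0\sigma_p\sqrt d\le1/L$.

The SNR condition is the usual one for learning a single task (Cao et al., 2022). All widths from polylogarithmic to polynomial in $d$ are admissible for the random stream. Condition 3.1 is assumed throughout.

**Theorem 3.2** (Trained weights). *Let $\Lambda=(m\log(1/\epsilon))^{1/q}$. Let $v_r$ be the $r$-th column of $V_K$, with $v_r=0$ for $r>N_K$. Let $\Delta_\epsilon$ be the minimum, over orderings of the neurons in each group, of*
$$\max_{j,r}\|jw_{j,r}/\Lambda-v_r\|$$
*after task $T_K$. For both streams, the recursion is regular with probability $1-o(1)$, and*
$$\lim_{d\to\infty}\ \sup_{\eta>0}\ \limsup_{\epsilon\to0}\ \mathbb P(\Delta_\epsilon>\eta)=0 .$$

Thus the normalized network depends only on the signals and on $q$.

**Theorem 3.3** (Allocation). *In the $R$-family stream, neuron $i$ owns exactly the tasks $k\equiv i\pmod R$. In the random stream:*

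1. *For every $x\ge0$, $\ \mathbb P(|N_K-\log_2K|>x)\le C2^{-x}+o(1)$.*
2. *There is an absolute constant $c_0>0$ such that, for any $t\le K$ with $t\to\infty$, some neuron owns at least $c_0t$ of the last $t$ tasks with probability $1-o(1)$.*

**Theorem 3.4** (Memory span). *Let $x_i^{(k)}$ be the number of tasks after $T_k$ that neuron $i$ owns. Put*
$$\Psi(x)=\mathbb P\Big(1+\sum_ih\big(\sqrt{x_i/s}\,g_i\big)<0\Big).$$
*For both streams and any $t=t(d)\le K$,*
$$\mathrm{Err}(t)-\frac1t\sum_{k>K-t}\Psi(x^{(k)})\to0. \tag{3.1}$$
*Let $t^*=s$ for the random stream and $t^*=sR^{1-1/q}$ for the $R$-family stream. Then $\mathrm{Err}(t)\to0$ if $t/t^*\to0$, and $\mathrm{Err}(t)\to1/2$ if $t/t^*\to\infty$.*

For example, take $n=R=d^{1/4}$, $\mathrm{SNR}=d^{-1/(8q)}$, $K=d/L^{C_q}$ and a large polynomial width. The error averaged over all $K$ tasks tends to $0$ on the $R$-family stream. It tends to $1/2$ on both the random stream and the all-acute stream.

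## 4. Proof Roadmap

### 4.1. Proof Sketch for Allocation

During a task, all signal overlaps follow $\psi_\tau$ with one clock $\tau$ per class. The largest positive overlap blows up first. A trained neuron with positive overlap therefore beats every untrained neuron. An untrained neuron wins only if all trained overlaps are negative. This gives Theorem 3.2 (Appendix D).

A neuron that owns $u_i$ random tasks is close to the sum of their signals. Its overlap with the next signal is about $\sqrt{u_i/d}\,g_i$. This leads to the following process.

**Definition 4.1** (Gaussian urn). The state is a list of counts $u_1,\dots,u_N$, initially empty. Draw a fresh $g\in\mathbb R^N$. If all $g_i<0$, add a new colour with count 1. Otherwise add 1 to the count of the colour maximizing $\sqrt{u_i}\,g_i$.

An *$\eta$-urn* is an adapted process whose conditional transition probabilities are within a factor $1\pm\eta$ of these.

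Appendix C shows that the task counts form an $O(1/L)$-urn. New colours arrive at rate about $2^{-N}$, which explains the $\log_2K$ law.

The constant share is less evident, because the weight $\sqrt u$ is sublinear and the number of colours diverges. The reason is that reinforcement strengthens with competition. When many colours are comparable to the leader, the winning value lies far in the Gaussian tail, and win probabilities grow at least quadratically in the counts. Such a crowd must break up (Appendix B).

### 4.2. Proof Sketch for Forgetting

Most old tasks keep normalized signal margin $1+o(1)$. Their noise, however, excites neuron $i$ with variance $x_i/s$. The resulting output has variance of order $(\|x\|_q/s)^q$, so a task is lost when $\|x\|_q$ passes $s$. For $t$ later tasks, $\|x\|_q$ has order $t$ if one neuron owns a constant share. It has order $tR^{1/q-1}$ if $R$ neurons share them equally (Appendix E).

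## 5. Conclusion and Future Work

In a long stream of nearly orthogonal tasks, the signs of the cosines decide which tasks share a neuron, and sharing decides the memory span. Random streams behave, up to constants, like the all-acute stream.

The results concern gradient flow in the limit $\epsilon\to0$, and we give no rate in $\epsilon$. The constant $c_0$ from our proof is very small, and its best value is open. We also leave open streams longer than $d/\mathrm{polylog}(d)$, where the signals themselves should begin to interfere.

## A. Related Work

### A.1. Feature Learning Theory

The model and the separation of signal from noise come from Cao et al. (2022). The dominance of the best-aligned neuron under a power activation is familiar from Allen-Zhu and Li (2020), and appears as Lemma 4.5 of Wan et al. The benefit of storing patterns in separate high-degree units is the principle of dense associative memory (Krotov and Hopfield, 2016). Our question is whether sequential training achieves that separation.

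### A.2. Theoretical Analysis of CL

The closest works are Wan et al. (2025) and Lee et al. (2022). The latter identified the trade-off between reusing and activating nodes in a two-task teacher–student model. Li et al. (2025) also study two tasks in a CNN. Ding et al. (2026) allow many tasks, with nonnegative correlations and full replay. Taheri et al. (2025) bound forgetting for XOR tasks in the kernel regime.

Describing each converged task by a geometric update follows Evron et al. (2022, 2023). Schliserman et al. (2026) extend this view to weakly regularized homogeneous networks, where the update is a nearest-point projection, and prove local convergence. Definition 2.1 instead describes unregularized gradient flow.

Mirzadeh et al. (2022) observed that width reduces forgetting. Guha and Lakshman (2024) found diminishing returns. Graldi et al. (2025) argued, from experiments and an infinite-width theory, that the benefit requires lazy training. To our knowledge, Theorems 3.3 and 3.4 are the first to give the allocation law and matching memory bounds for a feature-learning network on a long random stream.

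### A.3. Reinforced Urns

Our drift arguments use standard stochastic approximation ideas (Pemantle, 2007). Thörnblad (2015) studies a dominant colour in a different infinite-colour urn. We use one result from this literature, *Rubin's theorem* (Davis, 1990, Appendix). If two colours are drawn with probabilities proportional to $W(\text{count})$ and $\sum_u1/W(u)<\infty$, then almost surely one colour is drawn only finitely often.

## B. The Gaussian Urn

**Lemma B.1.** *For an $\eta$-urn with $\eta\le1/2$ and an integer $l\ge0$,*
$$\mathbb P(N_k>l)\le2k2^{-l},\qquad\mathbb P(N_k<l)\le2^{l+1}/k .$$

*Proof.* With $l$ colours, a new one arrives with conditional probability between $2^{-l-1}$ and $2^{1-l}$. A union bound gives the first claim. The expected time to reach $l$ colours is at most $2^{l+1}$, and Markov's inequality gives the second. ∎

Let $*$ be the first colour of maximal count. Put $\rho_i=u_i/u_*$ and $Z=\sum_i\rho_i^2$. Let $\pi_i$ be the probability that the exact urn draws $i$.

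**Lemma B.2.** *There are absolute constants $A\ge2$ and $B\ge8$ with the following properties. Call a state crowded if at least $A$ of the $\rho_i$ are $\ge1/2$.*

*(a) In every state, $\pi_*\ge\frac12\bar\Phi((6Z)^{1/4})$.*

*(b) In a crowded state, $\pi_j/\pi_i\le(\rho_j/\rho_i)^2$ whenever $1/4\le\rho_j\le\rho_i$.*

*(c) If fewer than $A$ of the $\rho_i$ exceed $3/4$ and $Z\ge B$, then $\sum_i\rho_i\pi_i\le\frac78Z\pi_*$.*

*Proof.* (a) Take $y=(6Z)^{1/4}$. By fourth moments, $\mathbb P(\max_{i\ne*}\sqrt{\rho_i}g_i>y)\le3Z/y^4=1/2$. Independently, $g_*>y$ with probability $\bar\Phi(y)$.

For the other parts, let $F(y)=\prod_i\Phi(y/\sqrt{\rho_i})$ and $\chi=\varphi/\Phi$. Integrating over the winning value gives $\pi_i=\pi(\rho_i)$, where
$$\pi(\rho)=\int_0^\infty\rho^{-1/2}\chi(y/\sqrt\rho)F(y)\,dy .$$

(b) Hold $F$ fixed, differentiate in $\rho$, and use $\chi'(x)\le-x\chi(x)$. Since $\varphi\le\chi\le1$ on $[0,\infty)$,
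$$2\big(\rho\pi'(\rho)-2\pi(\rho)\big)\ge\int_0^\infty(x^2-5)\chi(x)F(\sqrt\rho\,x)\,dx\ge11\bar\Phi(4)F(4\sqrt\rho)-15F(3\sqrt\rho).$$
In a crowded state and for $\rho\in[1/4,1]$, we have $F(3\sqrt\rho)\le\vartheta^AF(4\sqrt\rho)$, where
$$\vartheta=\max_{1/2\le\lambda\le\sqrt2}\Phi(3\lambda)/\Phi(4\lambda)<1 .$$
Choose $A$ with $15\vartheta^A\le11\bar\Phi(4)$. Then $\pi(\rho)/\rho^2$ is nondecreasing on $[1/4,1]$.

(c) For $y\ge\sqrt5$ and $\rho\le1$,
$$\chi(y/\sqrt\rho)/\chi(y)\le e^{-y^2(1/\rho-1)/2}\le\rho^{5/2}.$$
So the range $y\ge\sqrt5$ contributes at most $\rho_i^2\pi_*$ to $\pi_i$. The contributions from $y<\sqrt5$ sum to at most $F(\sqrt5)\le\pi_*/\bar\Phi(\sqrt5)$. Hence
$$\sum_i\rho_i\pi_i\le\big(A+\tfrac34Z+1/\bar\Phi(\sqrt5)\big)\pi_* .$$
Take $B=8(A+1/\bar\Phi(\sqrt5))$. ∎

**Proposition B.3.** *There is an absolute $p_0>0$ with the following property. For every $\delta>0$ there are $k_3$ and $\eta_0>0$ such that, with probability at least $1-\delta$, any $\eta_0$-urn has $\pi_*\ge p_0$ at all times $k\ge k_3$.*

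*Proof.* **Step 1: fluctuations are summable.** Assume $\eta\le1/30$. Let $I_i$ indicate that colour $i$ is drawn, and put
$$X_i=(I_i-\rho_iI_*)/u_*,\qquad Y=2\sum_i\rho_iX_i .$$
Checking each possible draw gives, for existing colours,
$$\Delta\rho_i\le X_i+u_*^{-2},\quad\Delta Z\le Y+3Nu_*^{-2},\quad\sum_iX_i^2\le Nu_*^{-2},\quad|Y|\le2N/u_* .$$
By Lemma B.1, $N_k\le3\log k$ for all $k\ge k_0$, with probability tending to 1 as $k_0\to\infty$. Since $u_*\ge k/N_k$, the remainders and squared increments above are then $O(k^{-2}\log^4k)$.

Centre $(X_i)_i$ and $Y$, stop if $N_k>3\log k$, and apply Doob's $L^2$ inequality. It follows that the event $\mathcal G(k_0)$ below has probability tending to 1, uniformly over the urns.

> After time $k_0$, no step raises $Z$ or any $\rho_i$ by more than $1/20$, where unborn colours have $\rho_i=0$. Over any later interval, the increase of an existing $\rho_i$, or of $Z$, is at most $1/20$ plus the sum of the conditional means of $X_i$, or of $Y$.

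Lemma B.2 gives two bounds on these conditional means.

- (D1) In a crowded state with $\rho_i\in[1/4,3/4]$, we have $\mathbb EX_i\le0$.
- (D2) Under the hypotheses of Lemma B.2(c), we have $\mathbb EY\le-Z\pi_*/(8u_*)\le-\pi_*/k$.

By (D1), on $\mathcal G(k_0)$ no $\rho_i$ crosses $[1/3,1/2]$ or $[1/2,3/4]$ upward during a crowded period after $k_0$.

**Step 2: the exact urn is uncrowded infinitely often.** Suppose that $\mathcal G(k_0)$ holds and that all times $k\ge k_0$ are crowded. Any colour with $\rho_i\ge1/2$ at time $k$ then had $\rho_i\ge1/3$ throughout $[k_0,k]$. Only finitely many colours exist at time $k_0$. So two of them, $i$ and $j$, keep $\rho\ge1/3$ forever. Their counts tend to infinity with ratio in $[1/3,3]$.

While these conditions hold, Lemma B.2(b) applies to the pair. Given that one of the two is drawn, the larger is drawn with probability at least $\max(u_i,u_j)^2/(u_i^2+u_j^2)$. We can therefore couple $|u_i-u_j|$ to stay at least as large as the difference in a two-colour urn with $W(u)=u^2$. Indeed, when the two differences are equal we couple the steps. Otherwise they are at least 2 apart and cannot cross.

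By Rubin's theorem, the ratio leaves $[1/3,3]$ almost surely. A countable union over pairs shows that the supposed event is null. Letting $k_0\to\infty$ proves the claim.

**Step 3: trapping.** Choose $k_0$ with $\mathbb P(\mathcal G(k_0))\ge1-\delta/3$. Choose $k_2$ so that the exact urn has an uncrowded time $k_1\in[k_0,k_2]$ with probability at least $1-\delta/3$. Choose $\eta_0\le 1/30$ with $(1-\eta_0)^{k_2}\ge1-\delta/3$. An $\eta_0$-urn then has both properties with probability at least $1-\delta$.

After $k_1$, fewer than $A$ of the $\rho_i$ exceed $3/4$. Otherwise one of these colours was below $1/2$ at the last uncrowded time and has since crossed $[1/2,3/4]$.

So (D2) applies whenever $Z\ge B$, and $Z\le\max(B,k_2)+1$ after $k_1$. By Lemma B.2(a), $\pi_*$ is bounded below in terms of $k_2$. Since $\sum1/k=\infty$, (D2) brings $Z$ below $B$ by a time $k_3$ that depends only on $k_2$. From then on $Z\le B+1$. Take $p_0=\frac12\bar\Phi((6B+6)^{1/4})$. ∎

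**Corollary B.4.** *If $\eta\to0$ and $K\ge t\to\infty$, then with probability $1-o(1)$ some colour is drawn at least $p_0^2t/81$ times in steps $K-t+1,\dots,K$.*

*Proof.* By Proposition B.3 and Azuma's inequality, the following holds with probability $1-o(1)$. The current leader is drawn in at least $p_0K/9$ of the first $\lfloor K/2\rfloor$ steps, and in at least $p_0t/9$ of the last $\lfloor t/2\rfloor$ steps.

Each such draw raises $u_*$. So every colour that leads after time $\lfloor K/2\rfloor$ has count at least $p_0K/9$. Up to time $K$ there are at most $9/p_0$ such colours, and the pigeonhole principle finishes the proof. ∎

## C. Allocation of Tasks

Let $U=[\mu_1,\dots,\mu_K]$ and write $V_K=U\Gamma$, where row $k$ of $\Gamma$ is the vector $b-a$ of step $k$, padded with zeros. Let $O_{ki}=1$ if $i$ owns $T_k$, and $O_{ki}=0$ otherwise. Let $u_i(k)$ count the tasks owned by $i$ up to time $k$, and put $D_k=\mathrm{diag}(u_i(k))$. A subscript $J$ restricts a matrix to the last $t$ tasks.

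### C.1. Family Streams

**Lemma C.1.** *The recursion is regular, and $i$ owns $T_k$ exactly when $i\equiv k \pmod R$. Moreover, $\|\Gamma-O\|_F$ and $\|U^\top U-I\|$ are at most $2d^{-q-1}$.*

*Proof.* We prove the ownership rule and $|\Gamma_{ki}-O_{ki}|\le2K\gamma$ by induction on $k$. The hypothesis gives $|a_i|\le2K\gamma$. It also shows that $a_i/\gamma$ is within $2K^2\gamma<1$ of $u_i$ if $i\equiv k$, and of $-u_i$ otherwise.

So the first $R$ tasks recruit, and each later task has exactly one positive overlap. A negative overlap changes by at most $|a_i|$. The owner satisfies $1\le b_i^q\le1+K(2K\gamma)^q\le1+2K\gamma$. This closes the induction, and the norm bounds follow from the entrywise bounds. ∎

### C.2. The Random Stream

Put $\kappa=K/d$ and $\alpha=L^{-10}$. The usual singular value bounds for a $d\times K$ Gaussian matrix give, with probability $1-o(1)$,
$$\|U^\top U-I\|\le C\sqrt{(K+L)/d}\le L^{-4}.\tag{C.1}$$
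Call time $k$ *good* if $N_k\le3L$ and
$$(1-L^{-2})D_k\preceq V_k^\top V_k\preceq(1+L^{-2})D_k .$$
Say that $i$ is in a *near tie* if $\hat a_i=\max_{j\ne i}a_j$ is positive and $(1-\alpha)\hat a_i\le a_i\le\hat a_i/(1-\alpha)$.

**Lemma C.2.** *If time $k-1$ is good, the following hold conditionally on the past.*

*(a) For every measurable cone $\mathcal C$, $\ \mathbb P(a\in\mathcal C)=(1+O(1/L))\,\mathbb P(D_{k-1}^{1/2}g\in\mathcal C)$.*

*(b) With probability at least $1-d^{-3}$, $\ a_i^2\le CLu_i/d$ for all $i$.*

*(c) $\mathbb P(i\text{ is in a near tie})\le C\alpha L\,\mathbb P(i\text{ owns }T_k)+d^{-3}$.*

*Proof.* (a) Write $V=V_{k-1}$ and $D=D_{k-1}$. The vector $a$ is a positive multiple of a $N(0,V^\top V)$ vector. Put $H=\big(\frac{1+L^{-2}}{1-L^{-2}}\big)^{N/2}=1+O(1/L)$. The density of that Gaussian vector is at most $H$ times the $N(0,(1+L^{-2})D)$ density. It is at least $H^{-1}$ times the $N(0,(1-L^{-2})D)$ density. Scaling does not change the probability of a cone.

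(b) This is concentration on the sphere, with $\|v_i\|^2\le2u_i$.

(c) Both events are cones, so by (a) we may take $a=D^{1/2}g$. Condition on the other coordinates and put $x=\hat a_i/\sqrt{u_i}>0$. If $x\le4\sqrt L$, the near tie has probability at most
$$3\alpha x\,\varphi((1-\alpha)x)\le C\alpha x(1+x)\bar\Phi(x),$$
while $i$ is the owner with probability $\bar\Phi(x)$. If $x>4\sqrt L$, the near tie has probability at most $d^{-4}$. ∎

**Lemma C.3.** *With probability $1-o(1)$, the recursion is regular and all times up to $K$ are good. For any given $t\le K$, also $\|\Gamma_J-O_J\|_F^2\le tL^{-4}$ with probability $1-o(1)$.*

*Proof.* Stop at the first time that is not good, or when the bound in Lemma C.2(b) fails. Until then $\|a\|^2\le CL\kappa$, so $M(a)<1$. Also $\max_ia_i\ne0$ almost surely.

Put $A_\alpha=(1-(1-\alpha)^\nu)^{-1/\nu}\le CL^{10/\nu}$. Consider a reuse step with owner $o$. Since $\tau<a_o^{-\nu}$, every $i$ with $a_i\le(1-\alpha)a_o$ satisfies
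$$|b_i|\le A_\alpha|a_i|,\qquad0\le b_i-a_i\le A_\alpha|a_i| .$$
Any other non-owner is in a near tie. In all cases $b_i\le b_o\le(1+\|a\|^q)^{1/q}\le2$. If the owner is not in a near tie, then $|b_o^q-1|\le(A_\alpha\|a\|)^q$.

In a recruiting step, the old overlaps change by $|a_i|$ and the new entry of $\Gamma$ equals 1. So at every step,
$$(\Gamma_{ki}-O_{ki})^2\le4\cdot\mathbb 1\{i\text{ is in a near tie}\}+CA_\alpha^2L\big(u_i(k-1)/d+\kappa O_{ki}\big).\tag{C.2}$$
For $C_q$ large, the last term sums over the first $k$ steps to at most $L^{-6}u_i(k)$.

By Lemma C.2(c), the expected number of near ties of $i$ at steps that begin with $u_i<2^l$ is at most $CL^{-9}2^l$. Apply Markov's inequality and a union bound over $i\le3L$ and $l\le2L$. With probability $1-O(1/L)$, every $i$ has had at most $2L^{-6}u_i(k)$ near ties by each time $k$.

On this event, restrict $\Gamma$ and $O$ to the first $k$ tasks. Each column of $(\Gamma-O)D_k^{-1/2}$ has norm at most $3L^{-3}$, so this matrix has norm $O(L^{-5/2})$. The columns of $OD_k^{-1/2}$ are orthonormal. By (C.1), the singular values of $V_kD_k^{-1/2}$ are $1+O(L^{-5/2})$. Hence the matrix inequality cannot cause the stop. The two other causes have total probability at most $CK2^{-3L}+Kd^{-3}=o(1)$.

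Finally, sum (C.2) over all $i$ and the last $t$ steps of the stopped process. The expectation is $O(tL^{-6})$, and Markov's inequality gives the last claim. ∎

**Proof of Theorem 3.3.** The family case is Lemma C.1. For the random stream, continue the counts as an exact urn after the stop, or after time $K$. By Lemma C.2(a), this is an $O(1/L)$-urn. By Lemma C.3, it agrees with the true counts up to time $K$ with probability $1-o(1)$. Apply Lemma B.1 and Corollary B.4. ∎

## D. Gradient Flow Follows the Recursion

### D.1. Dynamics Within a Task

Put $\omega_{j,r}=jw_{j,r}$, with initial value $\omega^0_{j,r}$. During $T_k$, let $\ell_i=(1+e^{y_if(x_i)})^{-1}$. Define clocks $\tau_{\pm1}$, starting at 0, by
$$\dot\tau_y=\frac{q\nu}{nm}\sum_{i:y_i=y}\ell_i .$$
The noise of $T_k$ is orthogonal to $\mu_k$. Hence $a_{j,r}=\langle\omega_{j,r},\mu_k\rangle$ satisfies exactly
$$\nu\,\dot a_{j,r}=\dot\tau_j\,(a_{j,r})_+^{q-1}+\dot\tau_{-j}\,(-a_{j,r})_+^{q-1}.$$
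Let $a^y$ list the positive overlaps of group $y$ and the negative overlaps of group $-y$. Then $a^y=\psi_{\tau_y}(a^y(0))$, and the signal patch contributes $Q_y=M(a^y)/m$ to the margin of class $y$.

Let $H_y$ be the largest entry of $a^y(0)$. Gradient flow on a nonnegative loss cannot blow up in finite time. So if $H_y>0$, then at all times
$$\tau_y<H_y^{-\nu}.\tag{D.1}$$

The rest of the change in a neuron $\omega$ is its *noise displacement* $\sum_i\varrho_i\xi_i$, where
$$|\dot\varrho_i|\le\frac q{nm}\ell_i|\langle\omega,\xi_i\rangle|^{q-1}.$$

### D.2. Preliminary Events

Let $\mathcal R$ be the set of recruiting steps, and put $\bar R=\max(R,3L)\le d^{1/4}$. By Appendix C, with probability $1-o(1)$ the recursion is regular, $|\mathcal R|\le\bar R$, and $\|U^\top U-I\|\le L^{-4}$. The following events also have probability $1-o(1)$, uniformly in $\epsilon$.

- **(E1)** Every neuron has $\|\omega^0\|\le2\sigma_0\sqrt d$. Distinct neurons satisfy $\|(I-\Pi_K)(\omega^0-\tilde\omega^0)\|\ge\sigma_0\sqrt d$.
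- **(E2)** In each task, each class has at least $n/4$ points, and $\sum_{i'}|\langle\xi_i,\xi_{i'}\rangle|\le3\sigma_p^2d$ for all $i$.
- **(E3)** At the start of each $T_k$, every neuron satisfies
$$|\langle\omega,\xi_i\rangle|\le C\sigma_p\sqrt L\,\|(I-\Pi_k)\omega\|,\qquad|\langle\omega-\omega^0,\mu_k\rangle|\le C\sqrt{L/d}\,\|\omega-\omega^0\| .$$
- **(E4)** Put $\lambda^2=8\log(4\bar R)$. For each $k\in\mathcal R$, each group has a neuron *reserved for $k$*. This means that $\langle\omega^0,\mu_k\rangle\ge4\lambda\sigma_0$ and $|\langle\omega^0,\mu_l\rangle|\le\lambda\sigma_0$ for all other $l\in\mathcal R$.

The first three follow from Gaussian, spherical and binomial tail bounds. For (E3), the noise of $T_k$ is fresh. Also, given the past, $\mu_k$ is uniform on the sphere in the random stream. In a family stream, it is a known vector of norm at most $1/d$ plus a uniformly directed vector orthogonal to the earlier signals.

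For (E4), condition on the signals. A neuron has $\langle\omega^0,\mu_k\rangle/\sigma_0\in[4\lambda,5\lambda]$ with probability at least $c\bar R^{-100}$. Given this overlap, each other condition fails with probability at most $2e^{-\lambda^2/8}=1/(2\bar R)$. The neurons are independent and $m\ge(RL)^{C_q}$, so (E4) follows.

We work on the intersection of these events.

### D.3. Noise Analysis and Stopping

Put $\beta=C'\sigma_0\sigma_p\sqrt{dL}$ for a large constant $C'$. Then $\beta\le1$ for large $d$.

**Lemma D.1.** *Suppose a task starts with $H_{\pm1}\ge\sigma_0$ and all $|\langle\omega,\xi_i\rangle|\le\beta/2$. Then $|\langle\omega,\xi_i\rangle|\le\beta$ throughout the task. Each noise displacement has norm at most*
$$\sigma_0\sqrt n\cdot\sigma_0^\nu\max_y\tau_y\le\sigma_0\sqrt n .$$

*Proof.* While the noise overlaps are at most $\beta$, the noise patch changes each margin by at most 1. So the $\ell_i$ in one class agree up to a factor $e^2$, and $|\varrho_i|\le C\beta^{q-1}\tau_{y_i}/n$. By (D.1) and (E2), each noise overlap moves by at most
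$$C\sigma_p^2d\,\beta^{q-1}\sigma_0^{-\nu}/n\le C\beta L^{\nu/2}/(n\,\mathrm{SNR}^q)\le\beta/4 .$$
Hence the bound $\beta$ is never reached. By (E2), the displacement has norm at most $\sigma_p\sqrt{3dn}\max_i|\varrho_i|$. The SNR condition gives the stated bound. ∎

For the rest of this appendix, $d$ is fixed and asymptotic notation refers to $\epsilon\to0$.

**Lemma D.2.** *Assume in addition that the task starts with signal overlaps $O(\Lambda)$ and $Q_{\pm1}\le\log(1/\epsilon)$. Then training stops, and at that time $M(a^y)/\Lambda^q\to1$ for both $y$.*

*Proof.* With constants independent of $\epsilon$,
$$\dot Q_y\asymp\|a^y\|_{2q-2}^{2q-2}\big/(1+e^{Q_y}).$$
The largest entry of $a^y$ stays at least $\sigma_0$, so $Q_y+e^{Q_y}$ grows at least linearly in time. Training therefore stops by time $O(1/\epsilon)$. At that time $Q_y\ge\log(1/\epsilon)-O(1)$, since each class has at least $n/4$ points.

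Negative overlaps shrink, so $\|a^y\|_q^q\le mQ_y+O(\Lambda^q)$. While $Q_y\le2\log(1/\epsilon)$, this gives $\frac{\mathrm d}{\mathrm dt}e^{Q_y}=O(\log^2(1/\epsilon))$. Hence $e^{Q_y}=O(\epsilon^{-1}\log^2(1/\epsilon))$ up to the stopping time. So $Q_y=(1+o(1))\log(1/\epsilon)$ at that time. ∎

### D.4. Proof of Theorem 3.2

We prove by induction that the following hold after $T_k$, in probability as $\epsilon\to0$.

1. In each group, $N_k$ *active* neurons have $\omega/\Lambda$ converging to the columns of $V_k$.
2. All other neurons are $O_P(1)$.
3. The total noise displacement of each neuron has norm at most $N_k\sigma_0\sqrt n+o(1)$.
4. A neuron reserved for a later task has $\|\omega-\omega^0\|\le2N_k\sigma_0\sqrt n+o(1)$.

Assume these statements after $T_{k-1}$, and note that $N_k\sqrt n\le d^{3/8}$. By statement 3, (E1) and (E3), the noise overlaps start below $\beta/2$. By statement 4 and (E3), a neuron reserved for $k$ or a later task has overlap with $\mu_k$ within $\sigma_0$ of its initial value.

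**Reuse step.** Up to ordering and zero entries, $a^y(0)/\Lambda$ converges to the vector $a$ of Definition 2.1. Thus $H_y\asymp\Lambda$, and $\tau_y\to0$ by (D.1). By Lemma D.1, the noise displacements are $o(1)$. Inactive neurons therefore move by $o(1)$.

We have $\psi_\tau(\Lambda a)=\Lambda\psi_{\Lambda^\nu\tau}(a)$. Also, $M(\psi_\tau(a))$ is jointly continuous and strictly increasing in $\tau$. Lemma D.2 then shows that $\Lambda^\nu\tau_y$ converges to the $\tau$ of Definition 2.1 for both $y$. All four statements persist.

**Recruiting step.** The active neurons have negative overlaps of order $\Lambda$, so all positive overlaps are $O_P(1)$. The neurons reserved for $k$ give $H_y\ge3\lambda\sigma_0$. Lemmas D.1 and D.2 apply, and statement 3 follows.

By (E1) and statement 3, distinct neurons start the task with $\|(I-\Pi_{k-1})(\omega-\tilde\omega)\|\ge\sigma_0\sqrt d/2$. Given any past with this property, $\langle\omega-\tilde\omega,\mu_k\rangle$ has density at most $C/\sigma_0$. So the reciprocal of the smallest gap between overlaps is $O_P(1)$. By (D.1), every positive overlap except the largest in each group stays $O_P(1)$.

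By Lemma D.2, the largest overlap must diverge, which forces $\tau_yH_y^\nu\to1$. The negative entries of $a^y$ end in $[-\tau_y^{-1/\nu},0]$, so they too are $O_P(1)$. The largest overlap therefore ends at $(1+o(1))\Lambda$. This is the recruiting rule, and it gives statements 1 and 2.

A neuron reserved for a later task starts with overlap at most $2\lambda\sigma_0\le\frac23\min_yH_y$ in absolute value. By (D.1), that overlap changes by at most $C\lambda\sigma_0\le\sigma_0\sqrt n$. With Lemma D.1, this gives statement 4.

Statements 1 and 2 at $k=K$ prove the theorem. ∎

## E. Forgetting

**Lemma E.1.** *If $\sum_i\lambda_i^2=1$, then $\sum_i\lambda_ih(g_i)$ lies in any given interval of length $\eta$ with probability at most $C\eta^{1/(q+1)}$.*

*Proof.* We may assume $\eta\le1$. Let $\lambda_*=\max_i|\lambda_i|$. Conditioning on all terms but the one with the largest coefficient gives the bound $C(\eta/\lambda_*)^{1/q}$. The Berry–Esseen theorem gives the bound $C(\eta+\lambda_*)$. Use the first if $\lambda_*\ge\eta^{1/(q+1)}$, and the second otherwise. ∎

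**Proof of Theorem 3.4.** By Theorem 3.2, the normalized margin $m\,yf(x)/\Lambda^q$ of a test point of $T_k$ converges to
$$M(z_k)+M(\zeta_k),\qquad z_k=V_K^\top\mu_k,\quad\zeta_k=V_K^\top(y\xi).$$
The test error is asymptotically between the probabilities that this limit is negative and that it is nonpositive. We show that both equal $\Psi(x^{(k)})+o(1)$ for all but $o(t)$ of the last $t$ tasks.

**The signal term.** For a family stream, Lemma C.1 gives $M(z_k)=1+o(1)$ for every $k$.

For the random stream, write $V_K=V_{K-t}+U_J\Gamma_J$, padding with zero columns. The matrix $V_{K-t}$ is independent of the last $t$ signals. As in Lemma C.2(b), with probability $1-o(1)$ we have $\|V_{K-t}^\top\mu_k\|^2\le CL\kappa$ for all of them. By (C.1) and Lemma C.3,
$$\|U_J^\top U_J\Gamma_J-O_J\|_F^2\le CtL^{-4}.$$
So for all but $o(t)$ of these tasks, $z_k$ is within $o(1)$ of a standard basis vector, and $M(z_k)=1+o(1)$.

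**The noise term.** The noise of $T_k$ is orthogonal to $\mu_1,\dots,\mu_k$. We may therefore write
$$\zeta_k=s^{-1/2}\Gamma_{>k}^\top\Sigma^{1/2}g,\qquad\Sigma=U_{>k}^\top(I-\Pi_k)U_{>k}.$$
The matrix $\Sigma$ is a Schur complement in $U^\top U$, so $\|\Sigma-I\|\le\|U^\top U-I\|$.

The vector $\zeta_k^\circ=s^{-1/2}O_{>k}^\top g$ has independent $N(0,x_i^{(k)}/s)$ coordinates. By Appendix C,
$$\mathbb E_g\|\zeta_k-\zeta_k^\circ\|^2\le\delta^2t/s,\qquad\mathbb E_g\|\zeta_k^\circ\|^2\le t/s,$$
where $\delta=CL^{-2}$ for the random stream and $\delta=Cd^{-q-1}$ for a family stream. Since $\|\nabla M(z)\|\le q\|z\|^{q-1}$, Gaussian moment bounds give
$$\mathbb E_g|M(\zeta_k)-M(\zeta_k^\circ)|\le C\delta(t/s)^{q/2}.\tag{E.1}$$

Put $S_k=(\|x^{(k)}\|_q/s)^{q/2}$, a constant multiple of the standard deviation of $M(\zeta_k^\circ)$. We claim that (E.1) is $o(1+S_k)$ for all but $o(t)$ tasks.

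This is clear if $t\le s$. Otherwise $t\to\infty$, because $s\ge dn^{-2/q}\ge d^{3/4}$. Fix $\lambda\in(0,1)$. By Theorem 3.3, with probability $1-o(1)$, all $k$ with $K-k\ge\lambda t$ satisfy
$$\|x^{(k)}\|_q\ge\begin{cases}c_0\lambda t,&\text{random stream},\\ \lambda tR^{1/q-1},&\text{family stream}.\end{cases}\tag{E.2}$$
The second case uses Hölder's inequality. Since $\lambda$ is arbitrary, the claim follows.

**Conclusion.** For all but $o(t)$ tasks, the limiting margin is $1+M(\zeta_k^\circ)+o_P(1+S_k)$. Moreover,
$$\mathbb P\big(|1+M(\zeta_k^\circ)|\le\eta(1+S_k)\big)\to0\quad\text{as }\eta\to0,$$
uniformly in $x^{(k)}$. This follows from Chebyshev's inequality if $S_k\le\sqrt\eta$, and from Lemma E.1 otherwise. So (3.1) holds.

By Chebyshev's inequality, symmetry and Lemma E.1,
$$\Psi(x^{(k)})\le CS_k^2,\qquad\tfrac12-CS_k^{-1/(q+1)}\le\Psi(x^{(k)})\le\tfrac12 .$$

Suppose $t/t^*\to0$. We have $\|x^{(k)}\|_q\le t$ for the random stream, and $\|x^{(k)}\|_q\le(t/R+1)R^{1/q}$ for a family stream. Both bounds are $o(s)$, so $\mathrm{Err}(t)\to0$.

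Suppose $t/t^*\to\infty$. By (E.2), $S_k\to\infty$ uniformly outside a fraction $\lambda+o(1)$ of the last $t$ tasks. Since $\lambda$ is arbitrary, $\mathrm{Err}(t)\to1/2$. ∎

## References

- Allen-Zhu, Z. and Li, Y. (2020). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.
- Cao, Y., Chen, Z., Belkin, M. and Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. NeurIPS.
- Davis, B. (1990). Reinforced random walk. *Probability Theory and Related Fields* 84, 203–229.
- Ding, M., Xu, J. and Ji, K. (2026). Provable effects of data replay in continual learning: a feature learning perspective. arXiv:2602.02767.
- Evron, I. et al. (2022). How catastrophic can catastrophic forgetting be in linear regression? COLT.
- Evron, I. et al. (2023). Continual learning in linear classification on separable data. ICML.
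- Graldi, J., Breccia, A., Lanzillotta, G., Hofmann, T. and Noci, L. (2025). The importance of being lazy: scaling limits of continual learning. arXiv:2506.16884.
- Guha, E. and Lakshman, V. (2024). On the diminishing returns of width for continual learning. arXiv:2403.06398.
- Krotov, D. and Hopfield, J. (2016). Dense associative memory for pattern recognition. NeurIPS.
- Lee, S., Sarao Mannelli, S., Clopath, C., Goldt, S. and Saxe, A. (2022). Maslow's hammer for catastrophic forgetting: node re-use vs node activation. ICML.
- Li, B., Wang, Y. and Liu, W. (2025). Towards understanding catastrophic forgetting in two-layer convolutional neural networks. ICML.
- Mirzadeh, S. I. et al. (2022). Wide neural networks forget less catastrophically. ICML.
- Pemantle, R. (2007). A survey of random processes with reinforcement. *Probability Surveys* 4, 1–79.
- Schliserman, M., Buzaglo, G., Evron, I. and Soudry, D. (2026). Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559.
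- Taheri, H., Ghosh, A. and Mazumdar, A. (2025). On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573.
- Thörnblad, E. (2015). The dominating colour of an infinite Pólya urn model. arXiv:1506.05862.
- Wan, H., Ren, S., Huang, W., Zhang, M., Deng, X., Bao, Y. and Nie, L. (2025). Understanding the forgetting of (replay-based) continual learning via feature learning: angle matters. ICML.
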